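\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\mR}{{\mathcal{R}}}
\newcommand{\mI}{{\mathcal{I}}}
\newcommand{\mt}{{\tilde m}}

\begin{document}
\title{A short proof, with corrections, of the non-negativeness criteria
for complex circulant embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note deals with the conditions given by Coeurjolly and Porcu (2016) for
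the minimal circulant embedding of a complex covariance function to be
non-negative. Several of these conditions are not sufficient as printed, as we
show by counterexamples of order seven. We prove the valid assertions at full
strength, together with a corrected form of each of the others. The proof takes
about one page. It rests on the non-negativeness of the variance of a sum and
on a discrete Taylor formula, and it needs no spectral density. We also show
that the embedding can fail for the circularly-symmetric fractional Gaussian
noise.
\end{abstract}

\section{Introduction}

Stationary complex Gaussian sequences are common models in signal processing,
and their study calls for long simulated paths. The circulant embedding method
of \citet{davies} and \citet{wood} produces a path of length $n$ in
$\mathcal O(n\log n)$ operations. It places the covariance matrix in the corner
of a circulant matrix $\bC$, and it is exact when $\bC$ has no negative
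eigenvalue.

For real sequences, this is the case if the covariance is non-negative,
decreasing and convex \citep{dietrich}, or non-positive at all non-zero lags
\citep{craigmile}. \citet{helgason} obtained a matrix version of the first
criterion for time-reversible multivariate series. The algorithm was adapted to
complex sequences by \citet{percival} and \citet{sykulski}. Time-reversibility
forces a complex covariance to be real, so other criteria are needed there.
These are the main theoretical result of \citet{cp}, hereafter CP, namely their
Propositions~4.1, 4.2 and~4.5. All our references are to the arXiv version of
April 2016. We know of no other proof of these propositions and of no earlier
correction.

Our aim is a simpler proof. The three propositions cannot be proved in their
entirety, because parts of them are false. Table~\ref{tab} lists every
assertion and what is proved here in its place.

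\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Assertion in CP & Status as printed & Result in this note\\
\midrule
Prop.~4.1(i) & true & Prop.~\ref{p1}(i), with weaker hypotheses\\
Prop.~4.1(ii) & false & Prop.~\ref{p1}(ii), with a lower bound on $\gamma(0)$\\
Prop.~4.1(iii) & sign misprint & Prop.~\ref{p1}(iii), the intended statement\\
Identity (4.3) & true for $k\ne0$ & Prop.~\ref{p2}, at every frequency\\
Prop.~4.2(i), (ii) & false & Prop.~\ref{p2}, with corrected boundary terms\\
Prop.~4.5 & false & Prop.~\ref{p3}, with an exact method for all $\phi$\\
\bottomrule
\end{tabular}
\caption{The criteria of CP and their counterparts.}\label{tab}
\end{table}

CP derive their first proposition from a spectral density matrix. For the other
two, they use a lemma on four Fourier kernels and sum by parts twice, in turn
for the real part, the imaginary part and the modulated case. Here one
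inequality, $\E|X(1)+\dots+X(p)|^2\ge0$, replaces both the spectral argument
and the evaluation of the Fej\'er kernel. One identity treats the real and
imaginary parts together at all frequencies, so that the modulated case becomes
a corollary.

The ingredients are classical. Bounding an eigenvalue term by term is the first
step in \citet{craigmile} and in CP. Writing a convex function as a mixture of
triangles is the usual proof of the criterion of \citet{polya}; see
\citet{gneiting} for extensions. It is equivalent to the double summation by
parts used by \citet{dietrich} and CP, but it displays the boundary terms, where
most of the errors occur. Our contribution is the shorter arrangement, the
corrections and the counterexamples.

Section~\ref{s2} fixes the notation and Section~\ref{s3} states the criteria.
Section~\ref{s4} gives the counterexamples and the consequences for the models
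of CP. The proofs are in the Appendix.

\section{Background and notation}\label{s2}

Let $Z=Z_\mR+\ii Z_\mI$ be a centered stationary complex Gaussian process on
$\Z$. Put $\gamma_{ab}(j)=\E\{Z_a(t)Z_b(t+j)\}$ for $a,b\in\{\mR,\mI\}$, and
$\gamma_a=\gamma_{aa}$. The covariance $\gamma(j)=\E\{Z(t+j)Z^*(t)\}$ then has
real and imaginary parts
\[
\mR=\gamma_\mR+\gamma_\mI,\qquad \mI=\gamma_{\mR\mI}-\gamma_{\mI\mR},
\]
as in CP. (The opposite convention for the lag replaces $\gamma$ by $\gamma^*$,
which only permutes the eigenvalues below.) Every non-negative definite
$\gamma$ is the covariance of a circularly-symmetric process, that is, one with
$\gamma_\mR=\gamma_\mI=\mR/2$ and $\gamma_{\mR\mI}=-\gamma_{\mI\mR}=\mI/2$.

Fix $m\ge\max(1,n-1)$ and let $\mt=2m+1$. The circulant matrix $\bC$ of order
$\mt$ has entries $\gamma(a-b)$, where $a-b$ is reduced modulo $\mt$ to
$\{-m,\dots,m\}$. Its top left corner is the covariance matrix $\mathbf\Gamma$
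of $Z(0),\dots,Z(n-1)$. Its eigenvalues are
\begin{equation}\label{eig}
\lambda_k=P_\gamma(k/\mt),\quad k=0,\dots,2m,\qquad\text{where}\quad
P_\gamma(\omega)=\sum_{|\ell|\le m}\gamma(\ell)e^{2\ii\pi\ell\omega}.
\end{equation}

We write $x_+=\max(x,0)$ and $\Delta f(j)=f(j)-f(j+1)$. A sequence is
decreasing if $\Delta f\ge0$, and convex if $\Delta^2f\ge0$. The statements of
CP involve the real kernels $D_p,\widetilde D_p,K_p,\widetilde K_p$, defined
for $p\ge0$ by
\begin{align}
D_p+\ii\widetilde D_p&=1+2\sum_{\ell=1}^pe^{2\ii\pi\ell\omega},\label{D}\\
K_p+\ii\widetilde K_p&=\sum_{j=0}^p(D_j+\ii\widetilde D_j)
=p+1+2\sum_{\ell\ge1}(p+1-\ell)_+e^{2\ii\pi\ell\omega}.\label{K}
\end{align}
For an integer $k$, the sum of roots of unity $D_m(k/\mt)$ equals $\mt$ if
$\mt$ divides $k$, and $0$ otherwise.

\begin{example}[Modulated covariance]
For a real covariance function $r$ and $\phi\in\R$, let
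\begin{equation}\label{mod}
\gamma(j)=e^{2\ii\pi\phi j}r(j).
\end{equation}
\end{example}

\begin{example}[Circular fractional Gaussian noise]
For $H\in(0,1)\setminus\{1/2\}$, let
\begin{equation}\label{fgn}
\gamma(j)=\{1-\ii\eta\sign(j)\}\left(|j-1|^{2H}-2|j|^{2H}+|j+1|^{2H}\right).
\end{equation}
This model of CP is a covariance function exactly when $|\eta|\le|\tan(\pi H)|$
\citep[Proposition~9]{amblard}.
\end{example}

\section{Non-negativeness of $\bC$}\label{s3}

We begin with the criteria of Craigmile type.

\begin{proposition}\label{p1}
Each of the following conditions implies that $\lambda_k\ge0$ for all~$k$.

\noindent(i) There is $s\in\{-1,1\}$ such that $\mR(j)\le0$ and $s\mI(j)\ge0$
for all $j\ge1$, and
\[
\mathbf M(j)=\begin{pmatrix}
\gamma_\mR(j)&\sign(j)\gamma_{\mR\mI}(j)\\
-\sign(j)\gamma_{\mI\mR}(j)&\gamma_\mI(j)
\end{pmatrix}
\]
is the covariance function of a bivariate stationary process on $\Z$.

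\noindent(ii) For some $\eta\in\R$, $\gamma(j)=\{1+\ii\eta\sign(j)\}\mR(j)$ and
\begin{equation}\label{c1}
\gamma(0)\ge2\sqrt{1+\eta^2}\,\sum_{j=1}^m|\mR(j)|.
\end{equation}

\noindent(iii) $\gamma$ has the form \eqref{mod}, with $r(j)\le0$ for all
$j\ge1$.
\end{proposition}

\begin{remark}\label{r1}
In (i), CP also require $\mR(j)<0$ and a spectral density for $\mathbf M$. In
(iii) they print $r\ge0$, but their proof and applications concern $r\le0$.

In (ii), they assume circular symmetry, $|\eta|\le1$ and $\mR(j)<0$ for
$j\ge1$, instead of \eqref{c1}. They reduce this case to (i) by writing
$\mathbf M(j)=\gamma_\mR(j)
\left(\begin{smallmatrix}1&\eta\\\eta&1\end{smallmatrix}\right)$.
This fails at $j=0$, where $\mathbf M$ is diagonal. Our proof shows that
\eqref{c1} holds whenever the reduction to (i) is valid.
\end{remark}

We turn to the criteria of Dietrich--Newsam type. For $m\ge2$ set, as in CP,
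\[
S_m=\min_{0\le k\le2m}\ \sum_{j=1}^{m-2}
\left\{\Delta^2\mR(j)K_j(k/\mt)-\Delta^2\mI(j)\widetilde K_j(k/\mt)\right\}.
\]
Let also $\kappa_m=\cot\{\pi/(2\mt)\}$.

\begin{proposition}\label{p2}
At every $\omega\in\R$,
\begin{align}
P_\gamma={}&\mR(m)D_m-\mI(m)\widetilde D_m
+\Delta\mR(m-1)K_{m-1}-\Delta\mI(m-1)\widetilde K_{m-1}\nonumber\\
&+\sum_{j=0}^{m-2}\left\{\Delta^2\mR(j)K_j-\Delta^2\mI(j)\widetilde K_j\right\}.
\label{id}
\end{align}
Moreover, $\lambda_k\ge0$ for all $k$ if $m\ge2$, $\mR(m-1)\ge\mR(m)\ge0$ and
\begin{equation}\label{c2}
\Delta^2\mR(0)+S_m\ge\kappa_m\left\{|\mI(m)|+(m-1)|\Delta\mI(m-1)|\right\}.
\end{equation}
\end{proposition}

\begin{remark}\label{r2}
At $\omega=k/\mt$ with $1\le k\le2m$, \eqref{id} is identity (4.3) of CP. At
$k=0$ their identity lacks the term $\mt\mR(m)$. Their Proposition~4.2(i)
assumes that $\mR(0),\dots,\mR(m)$ and $-\mI(1),\dots,-\mI(m)$ are decreasing
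and convex, and that
\begin{equation}\label{c2cp}
\Delta^2\mR(0)+S_m\ge-\mI(m)\ge0.
\end{equation}
Their part (ii) is the circularly-symmetric special case in which
$\mI(j)=-\eta\mR(j)$ for $j\ge1$, with $\eta>0$ and $\mR(m)\ge0$. In that case
the right side of \eqref{c2} is $\eta\kappa_m\{\mR(m)+(m-1)\Delta\mR(m-1)\}$.
\end{remark}

\begin{proposition}\label{p3}
Let $\gamma$ have the form \eqref{mod}, where $r(0),\dots,r(m)$ is decreasing
and convex and $r(m)\ge0$.

\noindent(i) If $\mt\phi\in\Z$, or if $r(m-1)\ge2r(m)$, then $\lambda_k\ge0$
for all $k$.

\noindent(ii) Let $\bC_r$ be the circulant matrix built from $r$, and let
$\mathbf U=\mathrm{diag}(e^{2\ii\pi\phi t},\,0\le t\le2m)$. For every $\phi$,
the matrix $\mathbf U\bC_r\mathbf U^*$ is non-negative and has top left
corner~$\mathbf\Gamma$.
\end{proposition}

\begin{remark}
Proposition~4.5 of CP asserts $\lambda_k\ge0$ from monotonicity and convexity
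alone. Its proof omits the term $r(m)D_m(\phi+k/\mt)$. Part (ii) keeps the
practical conclusion, which is exact simulation with a Fourier transform of the
same length: simulate with $\phi=0$, then modulate the output. This device
appears in Example~2.1 of CP, and \citet{percival} uses a related demodulation.
\end{remark}

\section{Applications}\label{s4}

\subsection{Counterexamples to the original statements}

Each example has an instance with $m=3$, and each shows in what sense the
corresponding correction is sharp.

\begin{example}[Propositions 4.1(iii) and 4.5 of CP, as printed]
The covariance $r(j)=(3/4)^{|j|}$ is positive, decreasing and convex for
$j\ge0$. With $\phi=1/2$ and $m=3$,
\[
\lambda_0=1-\frac32+\frac98-\frac{27}{32}=-\frac7{32}.
\]
More generally, suppose that $\mt\phi\notin\Z$. Then some $\phi+k/\mt$ is
congruent modulo $1$ to a point $\omega\in(1/\mt,2/\mt)$. For $r(j)=a^{|j|}$
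and $a\uparrow1$, the eigenvalue $\lambda_k$ tends to
$D_m(\omega)=\sin(\pi\mt\omega)/\sin(\pi\omega)<0$. So $\bC$ is non-negative
for all non-negative decreasing convex $r$ if and only if $\mt\phi\in\Z$.

The sign condition at lag $m$ in Propositions~\ref{p2} and~\ref{p3} cannot be
dropped either. The real covariance $\{8\cos(\pi j/3)+(-1)^j\}/3$ starts with
$3,1,-1,-3$, and gives $\lambda_0=-3$ for $m=3$.
\end{example}

\begin{example}[Proposition 4.1(ii) of CP]
For $L\in\{5,13,21,\dots\}$, let
\[
\gamma(0)=2L^2-\tfrac32,\qquad
\gamma(j)=-e^{\ii\pi/4}\left\{L^2\mathbf 1(j=1)+\mathbf 1(j=L)+5^{-j}\right\},
\quad j\ge1.
\]
Put $u=2\pi\omega+\pi/4$. Since $e^{\ii L\pi/4}=-e^{\ii\pi/4}$, the Fourier
series $\sum_{j\in\Z}\gamma(j)e^{2\ii\pi j\omega}$ equals
\[
\Big\{L^2|1-e^{\ii u}|^2-|1-e^{\ii Lu}|^2\Big\}
+\Big\{\tfrac12-2\sum_{j\ge1}5^{-j}\cos(2\pi j\omega+\pi/4)\Big\}.
\]
Both braces are non-negative, so $\gamma$ is a covariance function. It meets
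the hypotheses of CP recalled in Remark~\ref{r1}, with $\eta=1$.

Take $m=L-2$, so that $\mt=2L-3>L$, and take the integer $k=\mt-(\mt+1)/8$. At
$\omega=k/\mt$ we have $u\equiv-\pi/(4\mt)$ modulo $2\pi$. The lag $L$ does not
enter \eqref{eig}, hence
\[
\lambda_k\le2L^2(1-\cos u)-1\le\Big(\frac{\pi L}{4\mt}\Big)^2-1<0.
\]
As $L\to\infty$, $\gamma(0)/\{2\sum_{j=1}^m|\mR(j)|\}\to\sqrt2$. Thus for
$\eta=1$ the constant in \eqref{c1} cannot be lowered, even under the
hypotheses of CP.
\end{example}

\begin{example}[Proposition 4.2(i) and (ii) of CP]
Let $\gamma(0)=14$ and $\gamma(j)=(5-12\ii)2^{-j}$ for $j\ge1$. This is a
covariance function, because $9^2+12^2=15^2$ and
\[
\sum_{j\in\Z}\gamma(j)e^{\ii j\theta}
=\frac{15-9\cos\theta+12\sin\theta}{5/4-\cos\theta}.
\]
For $m=3$, the sequences $\mR=(14,\frac52,\frac54,\frac58)$ and
$-\mI=(6,3,\frac32)$ are positive, decreasing and convex. We have
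$\Delta^2\mR(0)=41/4$ and $S_3=\min(\frac58K_1+\frac32\widetilde K_1)\ge-3$,
so \eqref{c2cp} holds. All the hypotheses in Remark~\ref{r2} are met, with
$\eta=12/5$. Yet
\[
\lambda_6=14+\sum_{j=1}^32^{1-j}
\Big\{5\cos\frac{2\pi j}7-12\sin\frac{2\pi j}7\Big\}=-1.098\ldots
\]

The constant $\kappa_m$ in \eqref{c2} is optimal for every $m\ge2$. First,
\eqref{tel} below gives
\[
\kappa_m=\widetilde D_m(1/\mt)\ge2\sum_{j=1}^m\sin^2(2\pi j/\mt)=\mt/2>m.
\]
Choose $\gamma(0)=\nu\in(m,\kappa_m)$ and $\gamma(1)=\dots=\gamma(m)=-\ii$. The
corresponding Toeplitz matrix of order $m+1$ is diagonally dominant, hence
non-negative. By the Carath\'eodory--Toeplitz theorem, the entries of a
non-negative Toeplitz matrix extend to a covariance function on $\Z$
\citep[Chapter~4]{grenander}. The left side of \eqref{c2} is $\nu$ and the
brace on the right is $1$, whereas $\lambda_{2m}=\nu-\kappa_m<0$.
\end{example}

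\subsection{Back to the examples}

Proposition~\ref{p1}(iii) confirms that $\bC$ is non-negative, for all $m$ and
$\phi$, when $r$ is the covariance of a fractional Gaussian noise with $H<1/2$
or of a FARIMA$(0,d,0)$ process with $-1/2\le d<0$. The long-memory versions of
these models and the exponential model have positive, decreasing and convex
covariances. They can be simulated exactly for every $\phi$ by
Proposition~\ref{p3}(ii). A sum of modulated covariances is obtained by adding
independent paths.

For the model \eqref{fgn}, CP rely on their Propositions~4.1(ii) and~4.2(ii).
No correction of these can cover all admissible values of $\eta$.

\begin{proposition}\label{p4}
In \eqref{fgn}, let $1/2<H<1$ and $\eta=|\tan(\pi H)|$. Then $\lambda_{2m}<0$
for all sufficiently large $m$.
\end{proposition}

This does not conflict with the non-negative eigenvalues that CP computed at
$\eta=\frac23|\tan(\pi H)|$. We have not determined the range of $\eta$ in
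which $\bC$ is non-negative for all $m$, so for this model the eigenvalues
should be checked numerically.

\appendix
\section{Proofs}

\subsection{An auxiliary inequality}

If $X$ is a centered stationary sequence with covariance $\rho$, then for
$p\ge1$
\begin{equation}\label{var}
\sum_{\ell\in\Z}(p-|\ell|)_+\,\rho(\ell)=\E|X(1)+\dots+X(p)|^2\ge0.
\end{equation}
Take $X(t)=e^{2\ii\pi t\omega}\xi$, with $\xi$ centered and $\E|\xi|^2=1$. By
\eqref{K}, the inequality then reads $K_{p-1}(\omega)\ge0$.

\subsection{Proof of Proposition~\ref{p1}}

\begin{proof}
By \eqref{eig}, it suffices to show that
$2\sum_{\ell=1}^m|\gamma(\ell)|\le\gamma(0)$. In case (ii) this is \eqref{c1}.
In the other two cases there is a real covariance function $\rho$ with
\[
\rho(0)=\gamma(0),\qquad \rho(\ell)\le-|\gamma(\ell)|\quad(\ell\ge1).
\]
In case (iii), take $\rho=r$. In case (i), take
$\rho=(1,-s)\,\mathbf M\,(1,-s)^\top$, which equals $-|\mR(\ell)|-|\mI(\ell)|$
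at $\ell\ge1$. For $p>m$, divide \eqref{var} by $p$ and discard the
non-positive terms with $|\ell|>m$. This gives
\[
2\sum_{\ell=1}^m(1-\ell/p)\,|\gamma(\ell)|\le\gamma(0).
\]
Let $p\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{p2}}

\begin{proof}
For $0\le\ell\le m$,
\[
\gamma(\ell)=\gamma(m)+(m-\ell)\,\Delta\gamma(m-1)
+\sum_{j=0}^{m-2}(j+1-\ell)_+\,\Delta^2\gamma(j),
\]
since the two sides agree at $\ell=m-1$ and $\ell=m$ and have the same second
differences. Substitute this in
$\gamma(0)+2\sum_{\ell=1}^m\gamma(\ell)e^{2\ii\pi\ell\omega}$ and take real
parts. By the definitions \eqref{D} and \eqref{K}, the result is \eqref{id}.

Now let $\omega=k/\mt$ and $x=\pi\omega$. Telescoping gives
\begin{equation}\label{tel}
\widetilde D_p(\omega)\sin x=\cos x-\cos\{(2p+1)x\}.
\end{equation}
For $k\ne0$ we have $\pi/\mt\le x\le\pi-\pi/\mt$, so
$|\widetilde D_p|\le(1+|\cos x|)/\sin x\le\kappa_m$. Also $\widetilde D_p=0$ if
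$k=0$ or $p=0$. Hence $|\widetilde K_{m-1}|\le(m-1)\kappa_m$. In \eqref{id}, the
terms $\mR(m)D_m$ and $\Delta\mR(m-1)K_{m-1}$ are non-negative, and the summand
$j=0$ is $\Delta^2\mR(0)$. Therefore
\[
\lambda_k\ge\Delta^2\mR(0)+S_m
-\kappa_m\left\{|\mI(m)|+(m-1)|\Delta\mI(m-1)|\right\}\ge0.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{p3}}

\begin{proof}
(i) Apply \eqref{id} to $r$ at $\omega=\phi+k/\mt$. Since $\Delta^2r\ge0$ and
$K_j\ge0$,
\begin{align*}
\lambda_k=P_r(\omega)&\ge r(m)D_m+\Delta r(m-1)K_{m-1}\\
&=r(m)K_m+\{r(m-1)-2r(m)\}K_{m-1}.
\end{align*}
The first form of the bound is non-negative if $\mt\phi\in\Z$, because then
$D_m(\omega)\in\{0,\mt\}$. The second is non-negative if $r(m-1)\ge2r(m)$.

(ii) By (i) with $\phi=0$, $\bC_r$ is non-negative, and so is
$\mathbf U\bC_r\mathbf U^*$. For $0\le a,b<n$, the $(a,b)$ entry of the latter
is $e^{2\ii\pi\phi(a-b)}r(a-b)=\gamma(a-b)$.
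\end{proof}

\subsection{Proof of Proposition~\ref{p4}}

\begin{proof}
Put $\beta=2-2H\in(0,1)$, $\alpha=\pi\beta/2$ and $\theta=2\pi/\mt$. Then
$\eta=\tan\alpha$, and $\mR(j)\sim cj^{-\beta}$ with $c=2H(2H-1)>0$. By
\eqref{eig},
\[
\lambda_{2m}=\gamma(0)+\frac2{\cos\alpha}\sum_{j=1}^m\mR(j)\cos(j\theta+\alpha).
\]
Dominated convergence, with $j=\lceil t/\theta\rceil$, shows that
$\theta^{1-\beta}\lambda_{2m}\to2cJ/\cos\alpha$ as $m\to\infty$, where
$J=\int_0^\pi t^{-\beta}\cos(t+\alpha)\,dt$. Cauchy's theorem on the half-strip
above $[0,\pi]$ gives
\[
e^{\ii\alpha}\int_0^\pi t^{-\beta}e^{\ii t}\,dt
=\ii\int_0^\infty e^{-y}\left\{y^{-\beta}+(y-\ii\pi)^{-\beta}\right\}dy .
\]
Taking real parts,
$J=-\int_0^\infty e^{-y}\,\mathrm{Im}\{(y-\ii\pi)^{-\beta}\}\,dy$. The argument
of $(y-\ii\pi)^{-\beta}$ lies in $(0,\pi/2)$, so $J<0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Amblard et~al.(2013)]{amblard}
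Amblard, P.-O., Coeurjolly, J.-F., Lavancier, F. and Philippe, A. (2013).
Basic properties of the multivariate fractional Brownian motion.
\emph{S\'eminaires et Congr\`es} 28. arXiv:1007.0828.

\bibitem[Coeurjolly and Porcu(2016)]{cp}
Coeurjolly, J.-F. and Porcu, E. (2016). Fast and exact simulation of
complex-valued stationary Gaussian processes through embedding circulant
matrix. arXiv:1604.00362.

\bibitem[Craigmile(2003)]{craigmile}
Craigmile, P.~F. (2003). Simulating a class of stationary Gaussian processes
using the Davies--Harte algorithm, with application to long memory processes.
\emph{J. Time Ser. Anal.} 24, 505--511.

\bibitem[Davies and Harte(1987)]{davies}
Davies, R.~B. and Harte, D.~S. (1987). Tests for Hurst effect.
\emph{Biometrika} 74, 95--101.

\bibitem[Dietrich and Newsam(1997)]{dietrich}
Dietrich, C.~R. and Newsam, G.~N. (1997). Fast and exact simulation of
stationary Gaussian processes through circulant embedding of the covariance
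matrix. \emph{SIAM J. Sci. Comput.} 18, 1088--1107.

\bibitem[Gneiting(2001)]{gneiting}
Gneiting, T. (2001). Criteria of P\'olya type for radial positive definite
functions. \emph{Proc. Amer. Math. Soc.} 129, 2309--2318.

\bibitem[Grenander and Szeg\H{o}(1958)]{grenander}
Grenander, U. and Szeg\H{o}, G. (1958). \emph{Toeplitz Forms and Their
Applications}. University of California Press.

\bibitem[Helgason et~al.(2011)]{helgason}
Helgason, H., Pipiras, V. and Abry, P. (2011). Fast and exact synthesis of
stationary multivariate Gaussian time series using circulant embedding.
\emph{Signal Process.} 91, 1123--1133.

\bibitem[Percival(2006)]{percival}
Percival, D.~B. (2006). Exact simulation of complex-valued Gaussian stationary
processes via circulant embedding. \emph{Signal Process.} 86, 1470--1476.

\bibitem[P\'olya(1949)]{polya}
P\'olya, G. (1949). Remarks on characteristic functions. In \emph{Proc.
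Berkeley Symp. Math. Statist. Probab.}, 115--123. University of California
Press.

\bibitem[Sykulski and Percival(2016)]{sykulski}
Sykulski, A.~M. and Percival, D.~B. (2016). Exact simulation of noncircular or
improper complex-valued stationary Gaussian processes using circulant
embedding. arXiv:1605.05278.

\bibitem[Wood and Chan(1994)]{wood}
Wood, A.~T.~A. and Chan, G. (1994). Simulation of stationary Gaussian processes
in $[0,1]^d$. \emph{J. Comput. Graph. Statist.} 3, 409--432.

\end{thebibliography}
\end{document}
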